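# Score Queries, Latent Variance, and the Cost of Likelihood Evaluation in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of a learned score are needed to compute the log-likelihood of a data point in $d$ dimensions to within $\varepsilon$. The target is any Gaussian-smoothed distribution with a finite second moment, and the score is accurate only in $L^2$. At fixed accuracy, $\widetilde\Theta(d)$ queries are necessary and sufficient, whereas the previous bound was $\widetilde O(d^2)$. At high accuracy, where the cost must be polylogarithmic in $1/\varepsilon$ and the score error is $\varepsilon/\mathrm{poly}(d)$, the optimal exponent of $d$ is $3/2$. Our algorithm integrates the scale derivative of the log-likelihood, whose latent-variance term costs about $d$ queries at each of about $\sqrt d$ noise levels. The lower bound shows that these two costs must be multiplied. It rests on a recursive random code with $d^{1/2-o(1)}$ successive sharp decoding thresholds.

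## 1 Introduction

A diffusion model stores gradients of log-densities, but model comparison, compression and importance weighting need the log-density itself. Recovering it takes many calls to the score network. For sampling, the number of calls is now understood. Xun and Price (2026) proved a lower bound of $\widetilde\Omega(\sqrt d)$, and Wang and Zhang (2026) matched it for smoothed bounded targets and sufficiently accurate scores.

We consider the corresponding problem for likelihoods. For a law $P$ on $\mathbb R^d$, let
$$p_t=P*\mathcal N(0,tI_d).$$
The data density is $p_1$. Given $x\sim p_1$ and approximate scores of $p_t$ for $t\ge1$, we seek $\log p_1(x)$.

> **Questions:** *How many score queries does it take to evaluate a log-likelihood to fixed accuracy? Can further digits be obtained at polylogarithmic extra cost, or does high accuracy change the dependence on the dimension?*

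**Likelihood identities and likelihood evaluation.** Sohl-Dickstein et al. (2015) estimated likelihoods by comparing forward and reverse chains. Song et al. (2021) integrated the divergence of the score along an ODE, and Kingma et al. (2021) integrated the denoising loss. The best query bound we know for general targets is due to Chewi et al. (2025). In our setting, their reduction from PAC density estimation to score estimation uses $\widetilde O(d^2/\varepsilon^2)$ queries and score error $\widetilde O(\varepsilon/\sqrt d)$.

Our starting point is the analysis of mixed linear regression by Luo and Hashemi (2026). They wrote the fixed-scale score matching loss as a scale derivative of cross-entropy, so that its path integral telescopes to the likelihood. They also isolated a latent-variance term in this derivative. We show that the latent variance determines the cost of evaluating a likelihood.

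**Query lower bounds and score blindness.** The score at one noise level can be blind to mixing weights (Wenliang and Kanagawa, 2020; Luo and Hashemi, 2026). Xun and Price (2026) used a random code that is informative only in one narrow window of noise levels. Ge et al. (2020) proved lower bounds for normalizing constants, but their oracle does not provide smoothed scores.

These works leave two gaps. First, we know of no lower bound for likelihood evaluation from smoothed scores. Second, the known query bound is polynomial in $1/\varepsilon$.

### 1.1 Technical Overview and Contributions

- **Likelihood Evaluation at Fixed Accuracy** (Section 3). We prove that $\widetilde O(d/\varepsilon^2)$ queries suffice with score error $\widetilde O(\varepsilon)$, and that $\widetilde\Omega(d)$ are needed even for $\varepsilon=1$.
- **Path-Integrated Evaluation at High Accuracy** (Section 4). We give an algorithm that uses $d^{3/2}$ queries, up to a factor polylogarithmic in all parameters.
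- **Score Blindness at Many Scales** (Section 5). We prove that the exponent $3/2$ is optimal. This lower bound and the code behind it are our main technical contributions.

**Table 1: Query bounds for likelihood evaluation**, with logarithmic factors omitted.

| | Accuracy | Score error | Upper bound | Lower bound |
|---|---|---|---|---|
| Chewi et al. (2025) | $\varepsilon$ | $\varepsilon/\sqrt d$ | $d^2/\varepsilon^2$ | none |
| Section 3 | $\varepsilon$ | $\varepsilon$ | $d/\varepsilon^2$ | $d$ |
| Sections 4 and 5 | polynomially small $\varepsilon$ | $\varepsilon/\mathrm{poly}(d)$ | $d^{3/2}$ | $d^{3/2-\beta}$, any $\beta>0$ |

**Organization.** Section 2 defines the problem, and Sections 3–5 state the results with proof sketches. Complete proofs are in Appendices A–E.

## 2 Problem Setup

This section fixes the oracle model and records the identity behind our results.

### 2.1 Gaussian Diffusion and the Score Oracle

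Let $X\sim P$ satisfy $\mathbb E|X|^2\le M$, where $M\ge d$. Put $Y_t=X+\sqrt tZ$ with $Z$ an independent standard Gaussian vector. Write $f_t=\log p_t$ and $s_t=\nabla f_t$, and let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$. Any Gaussian-smoothed data law takes the form $p_1$ after rescaling.

An **$\eta$-accurate oracle** is a family of measurable maps $\hat s_t$ with
$$t\,\mathbb E|\hat s_t(Y_t)-s_t(Y_t)|^2\le\eta^2\qquad\text{for all }t\ge1.$$
A query $(t,y)$ returns $\hat s_t(y)$.

An **$(\varepsilon,\eta)$-evaluator** is a randomized adaptive algorithm that receives $x\sim p_1$ and outputs $\hat f$. For every such $P$ and every $\eta$-accurate oracle, it must satisfy
$$\mathbb P(|\hat f-f_1(x)|\le\varepsilon)\ge0.9.$$
Its cost is its worst-case number of queries. We take $\varepsilon,\eta\in(0,1]$ and set $\ell=\log(eM/\varepsilon)$.

### 2.2 Scale Derivative and Latent Variance

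Let $\phi$ be an integrable latent variable with $(\phi,X)$ independent of $Z$. Differentiating the Gaussian kernel gives
$$t\,s_t(y)=\mathbb E[X\mid Y_t=y]-y,\qquad t\,\nabla\mathbb E[\phi\mid Y_t=y]=\operatorname{Cov}(\phi,X\mid Y_t=y).\tag{1}$$
The heat equation then yields
$$2\,\partial_tf_t(y)=|s_t(y)|^2+\operatorname{div}s_t(y)=|s_t(y)|^2+\frac{\operatorname{tr}\operatorname{Cov}(X\mid Y_t=y)}{t^2}-\frac dt.\tag{2}$$
One query reveals the first term. The latent-variance term is the trace of a matrix that can be probed only one direction at a time.

### 2.3 Notation

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. A quantity is *negligible* if it decays faster than every power of $1/d$.

## 3 Likelihood Evaluation at Fixed Accuracy: Matching Linear Bounds

This section answers the first question.

> **Main Theorem 3.1 (Fixed Accuracy).**
> (a) If $\eta\le c\varepsilon/\sqrt\ell$, there is an $(\varepsilon,\eta)$-evaluator of cost $O(d\ell^2/\varepsilon^2)$.
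>
> (b) For $M\ge25d$ and large $d$, every $(1,\eta)$-evaluator has cost at least $cd/\log(d/\eta)$.

**Proof sketch.** For (a), we draw one forward path from $x$ and output the log-ratio of its reverse and forward densities. The error is a log-likelihood ratio on path space, so a KL divergence controls its absolute value. For (b), the target is Gaussian. Its log-determinant depends on a subspace that the queries have not explored. See Appendix B.

**Remark (Origin of the Ingredients).** The estimator in (a) is that of Sohl-Dickstein et al. (2015). Linear-in-$d$ KL bounds for sampling were proved by Benton et al. (2024), and our calculation follows the information-theoretic approach of Reeves and Pfister (2025). Part (b) uses the random-matrix method for query lower bounds, as in Simchowitz et al. (2018).

## 4 Path-Integrated Evaluation at High Accuracy: The Exponent 3/2

This section replaces Monte Carlo averaging by high-order quadrature of (2).

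> **Main Theorem 4.1 (High Accuracy).** There is an absolute constant $B_0$ such that, whenever $\eta\le\varepsilon(2d\ell)^{-B_0}$, there is an $(\varepsilon,\eta)$-evaluator of cost $O(d^{3/2}\ell^5)$. Its queries are nonadaptive.

**Proof sketch.** We alternate two kinds of moves. A move in $y$ at fixed $t$ is a line integral of the score and needs no trace. A move in $t$ at fixed $y$ uses (2). For every $P$ and typical $y$, the function $f_t(y)$ is analytic in $\log t$ on a disc of radius about $d^{-1/2}$. Hence $\widetilde O(\sqrt d)$ traces suffice, each costing $\widetilde O(d)$ queries. See Appendix C.

**Remark (Related Discretizations).** Song and Ermon (2020) proposed the spacing $d^{-1/2}$ from the overlap of Gaussian shells. Gatmiry et al. (2026) used polynomial approximation in time for high-accuracy sampling.

## 5 Score Blindness at Many Scales: Optimality of the Exponent 3/2

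One might hope to reuse traces across noise levels, as in dynamic trace estimation (Dharangutte and Musco, 2021). This section rules that out. We first construct a law whose labels disappear at many separate noise levels.

**Proposition 5.1 (Many Sharp Thresholds).** Fix $\beta>0$. For large $d$ there are $K\ge d^{1/2-\beta}$ random strings $S_1,\dots,S_K$ of total length at most $d^{3/4}$ bits, a random vector $X^c\in[-2,2]^{\lfloor d/2\rfloor}$, and numbers
$$1\le a_K<b_K\le a_{K-1}<\dots\le a_1<b_1\le C$$
with the following properties.

1. For $t\le a_j$, the prefix $(S_1,\dots,S_j)$ can be decoded from $X^c+\sqrt tZ$ with negligible error probability.
2. For $t\ge b_j$, every guess of $S_j$ from $X^c+\sqrt tZ$ has negligible success probability.

**Proof sketch.** Random coding across $m$ copies of a channel turns an entropy change of about $m^{-1/2}$ into a sharp threshold. Inside that threshold, the entropy of each message bit runs from zero to one. We can therefore split its window into about $\sqrt m$ smaller windows and repeat. Each round multiplies the dimension by $m$ and the number of windows by nearly $\sqrt m$. See Appendix D.

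> **Main Theorem 5.2 (High-Accuracy Lower Bound).** For all $\beta>0$ and $B\ge1$ there is $B'$ such that the following holds for large $d$ and $M\ge25d$. If $\varepsilon\le d^{-B'}$, every $(\varepsilon,\varepsilon d^{-B})$-evaluator has cost at least $d^{3/2-\beta}$.

**Proof sketch.**

**Step 1. Hiding weights behind traces.** Each prefix of labels receives an independent random matrix, which perturbs a Gaussian block of coordinates. We adjust the mixing weight of the prefix to cancel the resulting latent variance, to high order, throughout its window.

**Step 2. Simplifying the oracle.** Mixing weights affect the score only inside their windows. An accurate oracle therefore needs only matrix–vector products.

**Step 3. Finding an unobserved direction.** With fewer than $d^{3/2-\beta}$ queries, some group of consecutive matrices has been probed in few directions. We can alter those matrices so that the likelihood changes and every answer stays the same. See Appendix E.

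**Remark (The Optimal Exponent).** Consider evaluators of cost $d^\alpha\mathrm{poly}(\ell)$ that tolerate score error $\varepsilon/\mathrm{poly}(d,\ell)$. Main Theorem 4.1 achieves $\alpha=3/2$. Main Theorem 5.2, applied with $\varepsilon=d^{-B'}$, excludes every $\alpha<3/2$.

## 6 Conclusions

On the first question, likelihood evaluation at fixed accuracy takes $\widetilde\Theta(d)$ queries, the square of the known cost of sampling. On the second, polylogarithmic dependence on the accuracy is achievable, and it raises the exponent to exactly $3/2$.

Two matters remain open. At intermediate accuracies, our bounds leave a gap between $d$ and $\min\{d/\varepsilon^2,d^{3/2}\}$. Also, Main Theorem 5.2 uses the freedom of an $L^2$-accurate oracle, so it does not cover exact scores.

# Appendices

Appendix A collects the tools. Appendices B–E prove the four results in the order stated.

## A Auxiliary Identities and Bounds

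A GOE matrix of size $n$ is a symmetric random matrix with density proportional to $\exp(-n\|A\|_F^2/4)$. It is a standard Gaussian vector for the squared norm $\frac n2\|A\|_F^2$. We use the standard bound $\mathbb P(\|A\|_{\rm op}>3)\le2e^{-cn}$.

**Lemma A.1 (Log-Ratios).** If $\mathrm{KL}(\mu\|\nu)\le\kappa$, then $\mathbb E_\mu|\log(d\mu/d\nu)|\le\kappa+\sqrt{2\kappa}$. Moreover, $\mathrm{KL}(p_T\|\gamma_T)\le M/(2T)$.

**Lemma A.2 (Adaptive Measurements).** Suppose a deterministic procedure adaptively observes linear functionals of a standard Gaussian vector $g$. Let $\Delta\ne0$ be determined by the observations and lie in the kernel of every observed functional. Conditionally on the observations, $g=g_0+s\Delta$, where $s\sim\mathcal N(0,|\Delta|^{-2})$ is independent of $g_0$.

*Proofs.* Since $\log u\le u-1$, the negative part of the log-ratio has mean at most $\mathrm{TV}(\mu,\nu)$. Pinsker's inequality gives the first claim, and convexity of KL gives the second. For Lemma A.2, induction on the observations shows that the projection of $g$ onto their common kernel remains standard Gaussian. ∎

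For an integer $k\ge1$, define
$$r=\frac1{30k\sqrt d},\qquad \Xi=\frac{\big||Z|^2-d\big|+|Z|+\sqrt d}{10\sqrt d}.$$
Call $(t,y)$ *regular* if $\mathbb E[e^\Xi\mid Y_t=y]\le e^k$.

**Lemma A.3 (Local Analyticity).** The pair $(t,Y_t)$ is regular except with probability $Ce^{-k}$. At a regular pair, for any unit vector $e$, the functions
$$\zeta\mapsto f_{t\exp(\zeta)}(y)-f_t(y),\qquad \zeta\mapsto f_t(y+\zeta\sqrt t\,e)-f_t(y)$$
extend analytically to $|\zeta|<r$, with modulus at most one.

*Proof.* The chi-square moment generating function gives $\mathbb Ee^\Xi\le C$, so Markov's inequality proves the first claim.

Each function equals $\log\mathbb E[e^L\mid Y_t=y]$, where, respectively,
$$L=\tfrac12(1-e^{-\zeta})(|Z|^2-d)+\tfrac d2(1-e^{-\zeta}-\zeta),\qquad L=-\zeta\langle e,Z\rangle-\zeta^2/2.$$
For complex $|\zeta|\le r$, both satisfy $|L|\le10r\sqrt d\,\Xi=\Xi/(3k)$. The conditional expectation is thus analytic. By Jensen's inequality, it lies within $e^{1/3}-1<0.4$ of one. ∎

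**Lemma A.4 (Quadrature).** Let $G$ be analytic with $|G|\le1$ on $|s|<8$. Each of $G(1)-G(0)$ and $G''(0)$ is within $C2^{-k}$ of a fixed linear combination of $k$ values of $G'$. The nodes lie in $[0,1]$ and $[-1,1]$, respectively, and the absolute weights sum to at most $k^3$.

*Proof.* For the first quantity, use Gauss–Legendre quadrature. For the second, differentiate at zero the interpolant of $G'$ at $k$ Chebyshev nodes. The Lebesgue constant is at most $k$, and Markov's polynomial inequality contributes a factor $k^2$.

Both rules are exact when $G$ has degree at most $k$. The $j$th Taylor coefficient of $G$ is at most $8^{-j}$, so each error is at most $k^3\sum_{j>k}(j+1)8^{-j}\le C2^{-k}$. ∎

The next lemma collects classical arguments of Shannon (1957), Han and Verdú (1993), and Verdú and Han (1994). Information is measured in bits here and in Appendix D.

**Lemma A.5 (Random Codes).** Fix a channel and an input law, with information density $\iota$. Draw a codebook $\mathcal C$ of $2^R$ independent inputs, send a uniform message $S\in\{0,1\}^R$, and call the output $O$. Let $\kappa\ge1$ and $\omega=2^{-\kappa/2}$.

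(a) The law of $(\mathcal C,O)$ is within $\mathbb P(\iota>R-\kappa)+\omega$ of the product of its marginals in total variation.

(b) The best probability of guessing $S$ from $(\mathcal C,O)$ lies between $\mathbb P(\iota>R+\kappa)-\omega$ and $\mathbb P(\iota>R-\kappa)+\omega$.

(c) The entropy of the first bit of $S$ given $(\mathcal C,O)$ lies between $\mathbb P(\iota\le R-\kappa)-3\omega$ and $\mathbb P(\iota\le R+\kappa)+3\omega$.

*Proof.* Given $\mathcal C$, the output has density $2^{-R}\sum_{u\in\mathcal C}2^{\iota(u;o)}$ relative to its marginal. For each $o$, the terms with $\iota\le R-\kappa$ contribute variance at most $2^{-\kappa}$. The other terms have expected total mass $\mathbb P(\iota>R-\kappa)$. This proves (a).

Summing over decoding regions shows that a guess is correct while $\iota\le R-\kappa$ with probability at most $2^{-\kappa}$. This is the upper bound in (b).

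Next, decode to the unique codeword with $\iota>R+\kappa$, and declare an erasure if there is no unique one. Some wrong codeword passes this test with probability at most $2^{-\kappa}$. This gives the lower bound in (b). With Fano's inequality, it also gives the upper bound in (c).

Finally, apply the variance bound to each half of the codebook. The two laws of $(\mathcal C,O)$ given the first bit then overlap in mass at least $\mathbb P(\iota\le R-\kappa)-3\omega$. Binary entropy is at least $2\min(p,1-p)$, so the conditional entropy is at least this overlap. ∎

## B Proof of the Fixed-Accuracy Bounds

### Upper bound

Let $t_j=(1+h)^j$ for $0\le j\le N$, and put $T=t_N$. Starting from $y_0=x$, draw $y_{j+1}\sim\mathcal N(y_j,ht_jI)$. Given $X$ and $y_{j+1}$, the law of $y_j$ is
$$\mathcal N\Big(\frac{y_{j+1}+hX}{1+h},\ \frac{ht_j}{1+h}I\Big).$$
Let $r_j(\cdot\mid y_{j+1})$ be this density with $X$ replaced by $\hat X_{j+1}=y_{j+1}+t_{j+1}\hat s_{t_{j+1}}(y_{j+1})$. Output
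$$\hat f=\log\gamma_T(y_N)+\sum_{j<N}\log\frac{r_j(y_j\mid y_{j+1})}{\gamma_{ht_j}(y_{j+1}-y_j)}.$$
Then $f_1(x)-\hat f=\log(d\mu/d\nu)$, where $\mu$ is the law of the path and $\nu=\gamma_T\prod_jr_j$.

Let $e_j=\mathbb E|X-\mathbb E[X\mid y_j]|^2\le dt_j$. Inserting the Gaussian law above gives
$$\mathbb E\,\mathrm{KL}\big(\mu(y_j\mid y_{j+1})\,\|\,r_j\big)=\frac h{2t_{j+1}}\mathbb E|X-\hat X_{j+1}|^2-I(X;y_j\mid y_{j+1}).$$
By (1) and orthogonality, the squared error is at most $e_{j+1}+t_{j+1}\eta^2$.

The I-MMSE identity (Guo et al., 2005) states that the derivative of $I(X;Y_t)$ in $1/t$ is half the minimum mean-square error. That error increases with $t$, and $1/t_j-1/t_{j+1}=h/t_{j+1}$. Hence $I(X;y_j\mid y_{j+1})\ge he_j/(2t_{j+1})$.

The chain rule and summation by parts now give
$$\mathrm{KL}(\mu\|\nu)\le\frac M{2T}+\frac h2\sum_{j<N}\Big(\frac{e_{j+1}-e_j}{t_{j+1}}+\eta^2\Big)\le\frac M{2T}+\frac{hd(1+Nh)}2+\frac{Nh\eta^2}2.$$
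Take $N=\lceil C\ell/h\rceil$ and $h=c\varepsilon^2/(d\ell)$, choosing $C$ large and then $c$ small. The divergence is at most $\varepsilon^2/400$. Lemma A.1 gives $\mathbb E|\hat f-f_1(x)|\le\varepsilon/10$, and Markov's inequality finishes the proof. ∎

### Lower bound

Let $A$ be GOE of size $d$, let $\xi\sim\mathcal N(0,1)$ be independent, and set
$$W=3I+A/3+100\,\xi I/d.$$
The event $\mathcal G=\{I\preceq W\preceq5I\}$ has probability $1-o(1)$. On it, take $P=\mathcal N(0,W^2-I)$ and $x=Wz$, with $z$ standard Gaussian. Then
$$f_1(x)=-\tfrac12|z|^2-\log\det W-\tfrac d2\log2\pi.$$

The score is $s_t(y)=-[(t+24)I-(25I-W^2)]^{-1}y$. Its Neumann series has ratio at most $24/25$, and $t\,\mathbb E|s_t(Y_t)|^2\le d$. Truncating after $O(\log(d/\eta))$ terms therefore gives an $\eta$-accurate oracle.

Suppose an evaluator has cost below $cd/\log(d/\eta)$. Then its input and all its answers are determined by $z$ and at most $d/10^4$ adaptive products $Wv$. Condition on $z$, its random coins and these products. Let $\Pi$ project onto the orthogonal complement of the vectors $v$.

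Consider the direction $\Delta\xi=1$, $\Delta A=-300(I-\Pi)/d$. It changes $W$ by $100\Pi/d$, so it changes no product. Its squared Gaussian norm is at most $5.5$. By Lemma A.2, after further conditioning, $W=W_0+100s\Pi/d$, where $s$ has density at most one.

The event $\mathcal G$ corresponds to an interval of values of $s$. On that interval,
$$\frac{d}{ds}\log\det W=\frac{100}d\operatorname{tr}(W^{-1}\Pi)\ge10.$$
The output is thus within one of $f_1(x)$ only for $s$ in a set of length at most $0.2$. This contradicts success with probability $0.9-o(1)$. ∎

## C Proof of the High-Accuracy Upper Bound

**Step 1. The path.** Set
$$k=\lceil C_0\ell\rceil,\qquad h=r/8,\qquad L=\lceil k/h\rceil,\qquad t_j=e^{jh},$$
where $C_0$ is a large constant. Let $y_0=x$ and $y_{j+1}=y_j+\sqrt{t_{j+1}-t_j}\,\xi_j$, with independent standard Gaussian vectors $\xi_j$. Then
$$f_1(x)=f_{t_L}(y_L)-\sum_{j<L}\big[f_{t_{j+1}}(y_j)-f_{t_j}(y_j)\big]-\sum_{j<L}\big[f_{t_{j+1}}(y_{j+1})-f_{t_{j+1}}(y_j)\big].$$
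We replace the first term by $\log\gamma_{t_L}(y_L)$. Since $t_L\ge e^k$, Lemma A.1 bounds the resulting error by $\varepsilon/2$ with probability $0.99$.

**Step 2. The quadrature rules.** For a term of the second sum, put $t=t_{j+1}$ and divide the segment into $16k^2d$ equal pieces. If $|\xi_j|\le k\sqrt d$, each piece has the form $[y,y+\sqrt t\,v]$ with $|v|\le h$. Apply the first rule of Lemma A.4 to
$$G(s)=f_t(y+s\sqrt t\,v)-f_t(y).$$
Each value of $G'$ takes one query.

For a term of the first sum, apply the same rule to
$$G(s)=f_{t_j\exp(sh)}(y_j)-f_{t_j}(y_j).$$
By (2), $G'(s)=\frac{ht}2(|s_t|^2+\Delta f_t)(y_j)$ at $t=t_je^{sh}$. At each node, one query gives $s_t(y_j)$. We compute each $\partial_i^2f_t(y_j)$ by applying the second rule to $s\mapsto f_t(y_j+sh\sqrt t\,e_i)-f_t(y_j)$.

The algorithm uses $\hat s$ in place of $s$ throughout. Its queries are nonadaptive, and their number is $N=O(Lk^3d)=O(k^5d^{3/2})$.

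**Step 3. All points used are typical.** Each query point or base point at level $t$ has law $P*\mathcal N(\sqrt t\,u,\sigma^2tI)$, for deterministic $|u|\le h$ and $1-h\le\sigma^2\le1$. By data processing, its density ratio to $p_t$ has second moment at most
$$\big(\sigma^2(2-\sigma^2)\big)^{-d/2}e^{|u|^2/(2-\sigma^2)}\le(1-h^2)^{-d/2}e^{h^2}\le2.$$
An event of $p_t$-probability $q$ therefore has probability at most $\sqrt{2q}$ at this point.

Lemma A.3, Markov's inequality and a union bound show that the following hold with probability $0.95$:

- every point used is regular at its level;
- every query satisfies $\sqrt t\,|\hat s_t-s_t|\le CN\eta$;
- every $\xi_j$ satisfies $|\xi_j|\le k\sqrt d$.

**Step 4. The total error.** On this event, Lemma A.3 verifies the hypothesis of every use of Lemma A.4. Cauchy's estimate also gives $\sqrt t\,|s_t|\le1/r$, which controls the error in $|s_t|^2$.

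The number of terms, the weights and $1/h$ are all polynomial in $dk$. The total error in the two sums is therefore at most $(dk)^C(2^{-k}+\eta)$. This is below $\varepsilon/2$ once $C_0$, and then $B_0$, are large enough. ∎

## D Construction of Many Sharp Thresholds

Let $m$ be large and put $\delta=(\log_2m)^2/\sqrt m$. We use a fixed number of rounds, so all sizes are polynomial in $m$.

A *system* consists of independent uniform bits $U_1,\dots,U_K$, independent public randomness $\Omega$, and a vector $X\in\{\pm2\}^D$ generated from them with additional private randomness. Define
$$H_j(t)=H(U_j\mid\Omega,Y_t,U_{<j}).$$
This function is continuous and nondecreasing. Call the system *staggered* if it has windows $[a_j,b_j]\subset[1,C]$, with $b_{j+1}\le a_j$, such that
$$\tfrac14\le H_j(a_j),\qquad H_j(a_j)+\delta\le H_j(b_j)\le\tfrac34.$$
One bit sent as $X=\pm2$ is staggered, because $H_1(1)<1/4$ by Fano's inequality and $H_1(t)\to1$.

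**Step 1. Coding makes the windows sharp.** We use multilevel coding (Imai and Hirakawa, 1977). Take $m$ independent copies of a staggered system, and set
$$R_j=\Big\lfloor m\Big(1-\frac{H_j(a_j)+H_j(b_j)}2\Big)\Big\rfloor.$$
For each $j$, draw a public codebook of $2^{R_j}$ independent uniform words in $\{0,1\}^m$, and draw a uniform message $S_j$. The letters of its codeword serve as the bits $U_j$ of the $m$ copies.

Let $\iota_{j,t}$ be a sum of $m$ independent copies of $1+\log_2\mathbb P(U_j\mid\Omega,Y_t,U_{<j})$. Its mean is $m(1-H_j(t))$. Each summand is at most one, and is below $-s$ with probability at most $2^{-s}$. By Bernstein's inequality, except with negligible probability,
$$\iota_{j,t}>R_j+m\delta/4\quad(t\le a_j),\qquad \iota_{j,t}<R_j-m\delta/4\quad(t\ge b_j).\tag{3}$$

Let $\mathsf E_j$ be the experiment in which the layers after $j$ use independent uniform bits and ignore their codebooks. In $\mathsf E_j$, regard $Y_t$, $S_{<j}$ and all public randomness except codebook $j$ as the channel output. The earlier transmitted codewords consist of independent uniform bits. Hence layer $j$ is a random code for a channel with information density $\iota_{j,t}$.

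For $t\ge b_i$, Lemma A.5(a) and (3) show that the joint law of the public randomness, $S_{<i}$ and $Y_t$ differs negligibly between $\mathsf E_i$ and $\mathsf E_{i-1}$. Summing over $i>j$ gives the following fact.

(∗) For $t\ge a_j$, the true joint law of the public randomness, $S_{\le j}$ and $Y_t$ is within negligible total variation of its law in $\mathsf E_j$.

Now apply Lemma A.5(b) and (3). Given the public randomness and $S_{<j}$, the message $S_j$ can be decoded at level $a_j$ and cannot be guessed at level $b_j$. Successive decoding and monotonicity in $t$ give properties 1 and 2 of Proposition 5.1, on average over the public randomness.

**Step 2. Each sharp window splits into many.** Let $\rho=\lfloor1/(8\delta)\rfloor$. Form a new system whose bits are the first $\rho$ bits of each $S_j$, in lexicographic order. The other message bits become private randomness. Write $H_{j,i}$ for its entropy functions. We show that this system is staggered.

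Fix $t\in[a_j,b_j]$, so that $H_j(t)\in[1/4,3/4]$. By Fano's inequality, each summand of $\iota_{j,t}$ is nonpositive with probability at least $c$. Its mean is at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. It therefore puts mass at most $1-c$ on any interval of length $1/16$. The Kolmogorov–Rogozin inequality then gives
$$\sup_u\mathbb P(\iota_{j,t}\in[u,u+1])\le C/\sqrt m.\tag{4}$$

The messages $S_{<j}$ are decodable at level $t$, so conditioning on them changes $H_{j,i}(t)$ negligibly. By (∗), passing to $\mathsf E_j$ also changes it negligibly, since the conditional entropy of a bit changes by at most $C\sqrt{\mathrm{TV}}$.

Given the first $i-1$ bits of $S_j$, what remains is a random code with $R_j-i+1$ bits. Lemma A.5(c) with $\kappa=\log_2m$, together with (4), yields
$$H_{j,i}(t)=\mathbb P(\iota_{j,t}\le R_j-i)+O(\log m/\sqrt m).$$
By (4), it follows that $|H_{j,i+1}(t)-H_{j,i}(t)|\le\delta$ throughout the window. By (3) and $\rho\le m\delta/4$, we also have $H_{j,i}(a_j)=o(1)$ and $H_{j,i}(b_j)=1-o(1)$.

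Choose $b_{j,1}$ with $H_{j,1}(b_{j,1})=1/2$. Successively choose $a_{j,i}\in[a_j,b_{j,i})$ with
$$H_{j,i}(a_{j,i})=H_{j,i}(b_{j,i})-\delta,$$
and set $b_{j,i+1}=a_{j,i}$. The entropy level moves by at most $2\delta$ per step, so it stays in $[1/4,3/4]$ for $\rho$ steps. Each choice is therefore possible by continuity. The new system is staggered, with dimension $mD$ and $\rho K$ bits.

**Step 3. Iteration.** Starting from one bit, perform Steps 1 and 2 a total of $q\ge1$ times, and then perform Step 1 once more. The result has dimension $m^{q+1}$ and $K=\rho^q$ sharp windows. The messages have total length at most $mK\le m^{3(q+1)/4}$.

Take $m=\lfloor(d/2)^{1/(q+1)}\rfloor$ and pad the vector with zeros. Then $K=d^{q/(2q+2)-o(1)}$, which exceeds $d^{1/2-\beta}$ for a large fixed $q$. Finally, Markov's inequality lets us fix the public randomness so that all $2K$ endpoint errors remain negligible. Monotonicity extends these bounds to the other levels. ∎

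## E Proof of the High-Accuracy Lower Bound

Assume $\beta<1/2$, and let $k\ge3$ be an integer to be chosen. Constants may now depend on $k$ and $\beta$. We write $\mathrm{poly}$ for a bound $Cd^{C'}$ whose exponent $C'$ is absolute.

**Step 1. Selecting separated windows.** Apply Proposition 5.1 with $\beta/4$. Across a window, the guessing probability falls from nearly one to nearly zero. The total variation between the two noise laws is at most $C\sqrt d\,(b_j-a_j)$, so every width is at least $c/\sqrt d$.

For some $w\ge c/\sqrt d$, a fraction at least $c/\log d$ of the windows therefore have widths in $(w/2,w]$. Put $g=\lceil d^{\beta/4}\rceil$ and keep every $(2g+1)$th such window. After relabeling, there are $K\ge d^{1/2-3\beta/4}$ windows of width at most $w$, separated by at least $gw$. We may take $K$ to be a multiple of $k+1$.

Let $v_j$ be the prefix of messages that is decodable below the $j$th kept window. The possible prefixes form a tree of depth $K$ with at most $d\,2^{d^{3/4}}$ nodes.

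**Step 2. The target.** Let $n=\lfloor d/(2k)\rfloor$ and $\lambda_i=1+i/k$ for $1\le i\le k$. The base law $P^0$ is that of
$$X=(X^c,X_1,\dots,X_k,0),$$
where the $X_i\sim\mathcal N(0,\lambda_iI_n)$ are independent of each other and of the code. A superscript $0$ refers to this law.

The functions $1$ and $\lambda_it/(\lambda_i+t)$ form a basis of the space of polynomials of degree at most $k$ divided by $\prod_i(t+\lambda_i)$. We can thus write
$$c_j(t):=\frac{(t-a_j)^k}{\prod_i(t+\lambda_i)}=c_j(0)+\sum_i\alpha_{ji}\frac{\lambda_it}{\lambda_i+t},\qquad|\alpha_{ji}|\le C.$$
Give each node $v$ an independent GOE matrix $A_v$ of size $n$. For $v$ of depth $j$, define
$$q_v(X)=\sum_i\alpha_{ji}X_i^\top A_vX_i+c_j(0)\operatorname{tr}A_v.$$
The posterior covariance of $X_i$ is $\frac{\lambda_it}{\lambda_i+t}I$. Hence
$$\mathbb E^0[q_v(X)\mid Y_t=y]=\bar q_{v,t}(y)+c_j(t)\operatorname{tr}A_v,\qquad \bar q_{v,t}(y)=\sum_i\frac{\alpha_{ji}\lambda_i^2}{(\lambda_i+t)^2}\,y_i^\top A_vy_i.\tag{5}$$

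Put $\psi_j=q_{v_j}(X)$ and $\psi=\sum_j\psi_j$. Let $\mathcal G$ be the event, over the matrices, that:

- $\|A_v\|_{\rm op}\le3$ for every $v$;
- for every $j$, both $\mathbb E^0[\psi_j\mid Y_{b_j}]$ and $\mathbb E^0[\psi_jX\mid Y_{b_j}]$ have negligible $L^2$ norm.

We claim that $\mathbb P(\mathcal G)=1-o(1)$. The first condition follows from a union bound. For the second, let $\pi_{v,t}(y)$ be the posterior probability of $v$ under the base law. The matrices are independent and centered, $X^c$ is bounded, and the code is independent of the Gaussian blocks under the posterior. The expected squared norms are therefore at most
$$\mathrm{poly}\cdot\mathbb E^0\sum_{v\text{ of depth }j}\pi_{v,b_j}^2.$$
The expectation is at most the guessing probability, which is negligible. Markov's inequality proves the claim.

By the tower property, the second condition persists for all $t\ge b_j$. It also makes $\mathbb E^0\psi$ negligible.

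On $\mathcal G$, let $0<\tau\le d^{-k}$. Tilt the joint base law by $e^{\tau\psi}$, normalize, and let $P$ be the resulting law of $X$. Then
$$p_t(y)=p_t^0(y)\,\frac{\mathbb E^0[e^{\tau\psi}\mid Y_t=y]}{\mathbb E^0e^{\tau\psi}}.\tag{6}$$
Since $|\psi|\le CK(|X|^2+d)$, the $L^p$ norms of $\psi$ are at most $Cd^2$ for fixed $p$, and those of $e^{\tau|\psi|}-1$ are $o(1)$. In particular, $\mathbb E|X|^2\le25d$ and $\mathrm{TV}(p_1,p_1^0)=o(1)$.

**Step 3. The oracle.** At a query $(t,y)$, decode the deepest prefix with $a_j\ge t$, using the base law. Let $\hat v_j$ denote the decoded node's ancestor at depth $j$. Define $\hat s_t=s_t^0+\tau\sum_jG_{j,t}$, where
$$G_{j,t}=\begin{cases}\nabla\bar q_{v,t}\big|_{v=\hat v_j},&t\le a_j,\\[2pt] \nabla\sum_{v\text{ of depth }j}\pi_{v,t}\,\bar q_{v,t},&a_j<t<b_j,\\[2pt] 0,&t\ge b_j.\end{cases}$$
Every answer is an affine function of the matrices.

We check its accuracy on $\mathcal G$. By (1) and (6),
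$$t(s_t-s_t^0)=\frac{\operatorname{Cov}^0(e^{\tau\psi},X\mid Y_t)}{\mathbb E^0[e^{\tau\psi}\mid Y_t]}=\tau\sum_j\operatorname{Cov}^0(\psi_j,X\mid Y_t)+\mathcal R_t.$$
Use $|e^u-1-u|\le u^2e^{|u|}$, and bound the reciprocal of the denominator by $\mathbb E^0[e^{-\tau\psi}\mid Y_t]$. Hölder's inequality gives $\|\mathcal R_t\|_{L^4(p^0_t)}\le\tau^2\mathrm{poly}$, uniformly in $t$.

It remains to bound $\operatorname{Cov}^0(\psi_j,X\mid Y_t)-tG_{j,t}$ in $L^4(p_t^0)$.

- For $t\le a_j$, it equals $\operatorname{Cov}^0(q_{v_j}(X)-q_{\hat v_j}(X),X\mid Y_t)$. Decoding fails with negligible probability, so this is negligible by Hölder's inequality.
- For $a_j<t<b_j$, it equals $c_j(t)\operatorname{Cov}^0(\operatorname{tr}A_{v_j},X\mid Y_t)$ by (1) and (5). This is at most $w^k\mathrm{poly}$.
- For $t\ge b_j$, it is negligible by the second condition of $\mathcal G$ and interpolation with higher moments.

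The ratio $p_t/p_t^0$ is bounded in $L^2(p_t^0)$, and $\tau\le w^k$ for large $d$. By Cauchy–Schwarz, for all $t\ge1$,
$$\sqrt t\,\|\hat s_t-s_t\|_{L^2(p_t)}\le\tau w^k\mathrm{poly}.\tag{7}$$

**Step 4. The quantity to be computed.** Draw the input $x$ from $p_1^0$, independently of the matrices. This changes the success probability by $o(1)$. Let $u_1,\dots,u_K$ be the path decoded from $x$ at level one, and put
$$F=\sum_j\big[\bar q_{u_j,1}(x)+c_j(1)\operatorname{tr}A_{u_j}\big].$$
Expand (6) as in Step 3, using that decoding errors and $\mathbb E^0\psi$ are negligible. On $\mathcal G$, this gives
$$\mathbb E_x|f_1(x)-f_1^0(x)-\tau F|\le\tau w^k\mathrm{poly}.\tag{8}$$

**Step 5. An unobserved direction.** Suppose the evaluator makes $N<d^{3/2-\beta}$ queries. Run it on the oracle above with unconditioned Gaussian matrices. Condition on $x$, its random coins and its answers. Split the depths into groups of $k+1$ consecutive indices.

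An answer depends on the path matrices $A_{u_j}$ in only two ways. It contains a sum over the initial segment $j\le j_0$ on which the decoded path agrees with $u$. It may also involve the single index $j_1$ whose window contains $t$. Say that the query *touches* the groups containing $j_0$ and $j_1$, when these indices exist.

Some group $J$ is touched by at most $2N(k+1)/K=o(n)$ queries. Let $\Pi$ project onto the orthogonal complement of all Gaussian blocks $y_i$ of these queries. Then $\operatorname{tr}\Pi\ge n/2$.

We claim that there are coefficients with
$$\sum_{j\in J}\mu_j(t-a_j)^k=\prod_i(t+\lambda_i),\qquad|\mu_j|\le C(gw)^{-k}.\tag{9}$$
Every polynomial of degree at most $k$ is the diagonal of a unique symmetric multi-affine function of $k$ variables. For $(t-a)^k$, that function is $\prod_i(z_i-a)$. Evaluating at the $k$ points $(a_i)_{i\in J\setminus\{j\}}$ annihilates every term on the left except the $j$th, which becomes $\mu_j\prod_{i\ne j}(a_i-a_j)$. So the $k+1$ polynomials form a basis. The bound follows because the right side evaluates to $O(1)$ and the points $a_i$ are $gw$ apart.

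By (9), $\sum_{j\in J}\mu_jc_j\equiv1$. Consequently, $\sum_{j\in J}\mu_j\alpha_{ji}=0$ for every $i$. Choose $\theta=c(gw)^k$ so that $|\theta\mu_j|\le1$, and define
$$\Delta A_{u_j}=\theta\mu_j\,\Pi/\operatorname{tr}\Pi\qquad(j\in J),$$
with all other matrices unchanged.

This direction changes no answer:

- For a query that touches $J$, we have $\Pi y_i=0$, so each $\bar q$ and its gradient are unchanged.
- Any other query involves either none of the altered matrices or their complete sum over $J$. In the second case, the changes cancel because $\sum_j\mu_j\alpha_{ji}=0$.

The same cancellation shows that $F$ changes by $\theta\sum_j\mu_jc_j(1)=\theta$. The squared Gaussian norm of the direction is at most $k+1$. By Lemma A.2, the conditional law of $F$ has an independent Gaussian component of standard deviation at least $\theta/\sqrt{k+1}$. Hence any estimate of $F$ is within $\theta/(10\sqrt{k+1})$ with probability at most $0.1$.

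**Step 6. Choice of parameters.** Given $\varepsilon\le d^{-2k-1}$, define $\tau$ by
$$\varepsilon=\frac{\tau\theta}{20\sqrt{k+1}}.$$
For large $d$ we have $\theta\ge d^{-k}$, so $\tau\le d^{-k}$ as required.

The right sides of (7) and (8) are at most $\varepsilon g^{-k}\mathrm{poly}$. The exponent in $\mathrm{poly}$ is absolute, and $g\ge d^{\beta/4}$. We can therefore fix $k=k(\beta,B)$ so that both are at most $\varepsilon d^{-B}$.

On $\mathcal G$, the oracle is then $\varepsilon d^{-B}$-accurate. By (8), a valid evaluator would make $(\hat f-f_1^0(x))/\tau$ an estimate of $F$ to within $2\varepsilon/\tau=\theta/(10\sqrt{k+1})$, with probability $0.9-o(1)$. This contradicts Step 5 and proves Main Theorem 5.2 with $B'=2k+1$. ∎
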